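# On the Square-Root Law for the Bethe Minimum in Gaussian Distributions on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (LBP) generally returns inexact variances in Gaussian graphical models. For a single cycle, Nishiyama and Watanabe found that the inverse variance at the minimum of the Bethe free energy is the true one times an explicit factor $\sqrt{1+\varepsilon}$.

We show that this law is the equality case of an inequality on arbitrary connected graphs. Assume that the partial correlations have norm below one on the universal covering tree; up to its boundary, this is the condition for the LBP variances to stay valid and converge. Then the factor at node $i$ is $\sqrt{1+\varepsilon_i}\,e^{\eta_i}$, where $1+\varepsilon_i$ is a ratio of determinants built from LBP correlations and $\eta_i\ge0$. The remainder $\eta_i$ vanishes exactly when the graph is a tree or $i$ lies on its only cycle. It is $O(s^{2g+2})$ for couplings of size $s$ and girth $g$. For attractive models the factor lies between $\sqrt{1+\varepsilon_i}$ and $1+\varepsilon_i$, and both exponents are optimal. For walk-summable models the LBP variance is at most the geometric mean of the true variances over all signs of the couplings. The proofs rest on an exact walk-sum for the logarithm of the LBP variance.

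## 1. Probabilistic inference

Image restoration and signal detection lead to Gaussian posteriors in many variables, whose marginal variances are needed. Let $S=(s_{ij})$ be the positive definite precision matrix of the hidden variables $x_1,\dots,x_d$. Its graph $G=\{V,E\}$ has an edge $\{ij\}$ when $i\ne j$ and $s_{ij}\ne0$. We assume that $G$ is connected, and write $g$ for the length of its shortest cycle.

The true inverse variances and the partial correlations are

$$\Lambda_i=\frac{\det S}{\Delta_{ii}},\qquad R_{ij}=-\frac{s_{ij}}{\sqrt{s_{ii}s_{jj}}}\quad(i\neq j),\qquad R_{ii}=0 .$$

Here $\Delta_{ii}=\det S_{-i}$, and $S_{-i}$ is $S$ without row and column $i$.

Let $\bar S$ be $S$ with every off-diagonal entry replaced by $-|s_{ij}|$. The model is *walk-summable* if $\bar S$ is positive definite, and *attractive* if $S=\bar S$.

The problem is to determine the ratio $\Lambda_i^*/\Lambda_i$, where $\Lambda_i^*$ is the inverse variance returned by LBP.

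## 2. Belief propagation & Bethe free energy

LBP fixed points correspond to stationary points of the Bethe free energy [3], and in Gaussian models they give exact means [2]. Nishiyama and Watanabe [1] computed $\Lambda_i^*/\Lambda_i$ on a single cycle. On other graphs they expanded it to third order in the couplings. Three further lines of work are close to ours.

- **Walk-sums.** In walk-summable models, the additive variance error is the sum over the closed walks that LBP misses [4]. Its average over the nodes decays exponentially with the girth [6].
- **Zeta functions.** The error of the LBP estimate of $\det S$ is a non-backtracking determinant [5]. A second such determinant gives the Hessian determinant of the Bethe free energy [7].
- **Algebraic structure.** Y. Watanabe [9] counted the complex fixed points on every graph. With two or more independent cycles, the LBP variances generically have algebraic degree at least four. One square root of a rational function of $S$ therefore cannot give them.

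Our main tool is Theorem 1, which identifies the walks that make up the *logarithm* of the LBP variance. It leads to a form of the law of [1] for arbitrary graphs (Theorem 2) and to optimal bounds that do not involve the girth (Theorems 3 and 4).

## 3. Gaussian BP algorithm

**Message update rules.** Starting from zero, LBP iterates

$$\tilde\lambda_{i\to j}\leftarrow-\frac{s_{ij}^2}{\Lambda_{i\setminus j}},\qquad \Lambda_{i\setminus j}=s_{ii}+\sum_{k\sim i,\ k\ne j}\tilde\lambda_{k\to i}.$$

**Beliefs.** At the limit, the node and edge precisions and the edge correlations are

$$\Lambda_i^*=s_{ii}+\sum_{k\sim i}\tilde\lambda_{k\to i},\qquad \Lambda^*_{ij}=\begin{pmatrix}\Lambda_{i\setminus j}&s_{ij}\\ s_{ij}&\Lambda_{j\setminus i}\end{pmatrix},\qquad r_{ij}=\frac{-s_{ij}}{\sqrt{\Lambda_{i\setminus j}\Lambda_{j\setminus i}}}.$$

We write $v_i=1/\Lambda_i^*$. Let $T$ be the universal covering tree of $G$, and let $\tilde R$ be the lift of $R$ to an operator on $\ell^2(T)$.

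**Condition 1 (LBP convergence).** $\varrho:=\|\tilde R\|<1$.

Under Condition 1 the iteration converges to positive definite beliefs, whereas for $\varrho>1$ it eventually becomes invalid [4]. Walk-summability implies Condition 1, and the converse fails in general [4]. Under Condition 1 the limit is the only local minimum of the Gaussian Bethe free energy; see [7], [8] and [9, Theorem 4(c)].

Rescaling the variables preserves $R$, $r$ and $\Lambda_i^*/\Lambda_i$, so the proofs take $s_{ii}=1$ unless stated otherwise. A walk $\omega$ has $|\omega|$ steps. The products of the edge weights along it are denoted by $R^\omega$ and $r^\omega$.

We use the computation-tree description of LBP [2, 4]. Put $K=(I-\tilde R)^{-1}$. Signs on a tree can be removed by a diagonal conjugation, so $K_{xy}$ is the absolutely convergent sum of the weights of the walks from $x$ to $y$ in $T$. If $x,y$ are adjacent and lie over $i,j$, then

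$$K_{xx}=v_i\ge1,\qquad K_{xy}=r_{ij}\sqrt{v_iv_j}. \tag{1}$$

The first-passage walks from $x$ to $y$ therefore have total weight

$$K_{xy}/K_{yy}=r_{ij}\sqrt{v_i/v_j}. \tag{2}$$

For arbitrary $x,y$, multiplying (2) along the geodesic $\pi$ between them gives

$$K_{xy}=r^{\pi}\sqrt{K_{xx}K_{yy}}. \tag{3}$$

## 4. Single cycle

On a cycle with $d$ nodes, Theorem 2 of [1] gives, for $\varepsilon>-1$,

$$\Lambda_i^*=\frac{\det S}{\Delta_{ii}}\sqrt{1+\varepsilon},\qquad \varepsilon=\frac{(-1)^d\,4s_{12}s_{23}\cdots s_{d,1}}{\det S}. \tag{4}$$

Let $S^-$ be $S$ with the sign of one cycle edge changed, and let $\Lambda_i^-$ be its true inverse variance. Then $1+\varepsilon=\det S^-/\det S$, and the proper principal minors are unchanged. So $\varepsilon>-1$ says that $S^-$ is also positive definite, that is, that the model is walk-summable. Formula (4) becomes

$$\Lambda_i^*=\sqrt{\Lambda_i\Lambda_i^-}. \tag{5}$$

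This is the pairing of periodic and antiperiodic determinants familiar from Floquet theory. Theorem 2 extends (4), and Theorem 4 extends (5).

## 5. Arbitrary topological graph

Erasing backtracks $j,k,j\mapsto j$ from a walk $\omega$ until none remains gives its reduction $[\omega]$. The reduced closed walks at $i$ form the free group $\pi_1(G,i)$.

Each $\gamma\ne1$ in this group can be written uniquely, without cancellation, as $hqh^{-1}$, where $q$ is *cyclically reduced*: no rotation of $q$ backtracks. We call $h$ the *tail* and $q$ the *core*. Both are empty for $\gamma=1$. Since $\gamma^2=hqqh^{-1}$, the element $\gamma^2$ determines $\gamma$. The core of a closed walk is the core of its reduction, and rotating the walk only rotates its core.

A closed walk $\omega$ at $i$ is called

- *contractible* if $[\omega]=1$;
- *halved* if $\omega=\omega'\omega''$ for closed walks $\omega',\omega''$ at $i$, possibly empty, with $[\omega']=[\omega'']$;
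- *square* if $[\omega]=\gamma^2$ for some $\gamma$;
- *even* if it uses every edge an even number of times.

Each property implies the next, and even walks have $R^\omega>0$. Let $W_i$ be the set of nonempty closed walks at $i$, and let $N(\omega)$ be the number of returns of $\omega$ to $i$.

**Theorem 1 (logarithm of the Bethe minimum).** *Under Condition 1,*

$$\log\frac{s_{ii}}{\Lambda_i^*}=\sum_{\omega\in W_i\text{ halved}}\frac{R^\omega}{N(\omega)}. \tag{6}$$

*If the model is walk-summable, then also*

$$\log\frac{\Lambda_i^*}{\Lambda_i}=\sum_{\omega\in W_i\text{ not halved}}\frac{R^\omega}{N(\omega)}. \tag{7}$$

*The sums converge absolutely. In particular, on every graph all Taylor coefficients of $\log(\Lambda_i^*/\Lambda_i)$ in the partial correlations are nonnegative.*

The proof adapts André's reflection principle to the free group. It combines this with a standard identity for the derivative of a Green function, used for example in [11].

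*Proof.* Both sides of (6) depend only on the $|R_{ij}|$, so for (6) assume $R\ge0$. For $0\le u\le1$ put

$$P_u(\gamma)=\sum_{[\omega]=\gamma}u^{N(\omega)}R^\omega,\qquad p(u)=P_u(1),$$

where $\omega$ runs over the closed walks at $i$, including the empty one. These sums are bounded by entries of $K$. We have $p(0)=1$ and $p(1)=v_i$.

Let $F_u(\gamma)$ be the part of $P_u(\gamma)$ that comes from walks with no proper initial segment reducing to $\gamma$. Cutting a walk after its first initial segment that reduces to $\gamma$ gives
$$P_u(\gamma)=F_u(\gamma)\,p(u).$$

A halved walk determines a unique $\gamma$ with $[\omega]=\gamma^2$, and it has an initial segment that reduces to $\gamma$. Cut it after the first such segment. The remainder is an arbitrary walk reducing to $\gamma$. Reversing walks shows that $P_u(\gamma)=P_u(\gamma^{-1})$. Hence

$$1+\sum_{\omega\in W_i\text{ halved}}u^{N(\omega)}R^\omega=\sum_\gamma F_u(\gamma)P_u(\gamma)=\frac1{p(u)}\sum_\gamma P_u(\gamma)P_u(\gamma^{-1}).$$

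The last sum counts contractible walks together with a cut at $i$. A walk has $N(\omega)+1$ such cuts, so for $u<1$ this sum equals $p(u)+up'(u)$. Therefore

$$\sum_{\omega\in W_i\text{ halved}}u^{N(\omega)-1}R^\omega=\frac{p'(u)}{p(u)}.$$

Integration over $0<u<1$ gives (6), by monotone convergence.

Now let the model be walk-summable, with arbitrary signs. Let $A$ be the total weight of the walks in $W_i$ with $N(\omega)=1$. The corresponding sum of absolute values is below one, because $\sum_n|R|^n$ converges. Thus $1/\Lambda_i=\sum_{n\ge0}A^n$, and

$$\log\frac{s_{ii}}{\Lambda_i}=\sum_{n\ge1}\frac{A^n}n=\sum_{\omega\in W_i}\frac{R^\omega}{N(\omega)}. \tag{8}$$

Subtracting (6) gives (7). ∎

We now define the quantity that replaces $\varepsilon$. Let $B$ be the matrix indexed by directed edges with $B_{(i\to j),(j\to k)}=r_{jk}$ for $k\ne i$, and all other entries zero. Let $B_2$ be its entrywise square. These are the matrices behind the determinants of [5] and [7], respectively. Put

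$$1+\varepsilon(S)=\frac{\det(I-B_2)}{\det(I-B)^2},\qquad 1+\varepsilon_i=\frac{1+\varepsilon(S)}{1+\varepsilon(S_{-i})}. \tag{9}$$

Here $\varepsilon(S_{-i})$ uses the correlations from LBP run on $S_{-i}$. That model inherits Condition 1, since the covering trees of its components are subtrees of $T$.

The next lemma shows that both expressions in (9) are well defined and positive. Part (a) and the identity for $\det S$ in the proof are known [5, 10]. We prove them because we need them beyond walk-summability.

**Lemma 1 (sums over cores).** *Assume Condition 1 and $s_{jj}=1$ for all $j$. The graph may be disconnected. The sums below run over nonempty closed walks with any starting node.*

*(a) Let $q$ be a cyclically reduced closed walk of length $\ell\geq 1$ with exactly $\ell/k$ distinct rotations. The sum of $R^\omega/|\omega|$ over the walks whose core is a rotation of $q$ equals $r^q/k$.*

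*(b) Both $\det(I-B)$ and $\det(I-B_2)$ are positive, and*

$$-\log\Big(\det S\,\sqrt{1+\varepsilon(S)}\Big)=\sum_{\omega\text{ square}}\frac{R^\omega}{|\omega|}. \tag{10}$$

*Proof.* (a) All terms have the same sign, because the core fixes the parity with which each edge is used.

Let $n=|\omega|$. Repeat $\omega$ periodically and lift it to a path $(y_t)_{t\in\mathbb Z}$ in $T$. The deck transformation $y_t\mapsto y_{t+n}$ shifts a geodesic line $(z_j)_{j\in\mathbb Z}$ by $\ell$ steps, and this line lies over the repetition of $q$. The path runs from one end of the line to the other. Each $z_j$ therefore has a first visiting time $\tau_j$, with $\tau_j<\tau_{j+1}$ and $\tau_{j+\ell}=\tau_j+n$.

Call $\omega$ *aligned* if some $\tau_j$ is zero. Exactly $\ell$ of its $n$ rotations, counted with repetition, are aligned. The required sum is thus $\ell^{-1}\sum_{\omega\text{ aligned}}R^\omega$.

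Since $T$ is a tree, $\omega$ is aligned exactly when its lift is a concatenation of $\ell$ first-passage walks across the successive edges of a lifted rotation of $q$. This rotation is $[\omega]$, and the pieces are unique. By (2), each of the $\ell/k$ rotations contributes $r^q$. This proves (a).

(b) Let $L$ be the sum of $R^\omega/|\omega|$ over the contractible walks. It is at most $d\sum_n\varrho^n/n$. We first show that

$$\det S=e^{-L}\det(I-B).$$

Replace $R$ by $tR$. For small $t$, the sum of the weights divided by $|\omega|$, over all closed walks, converges absolutely to $-\log\det(I-tR)$. By (a), its noncontractible part is
$$\sum_{\ell\ge1}\frac{\operatorname{tr}B^\ell}{\ell}=-\log\det(I-B).$$
This gives the identity for small $t$. By (1) and the bound on $L$, both sides are real-analytic for $|t|<1/\varrho$. The identity therefore holds at $t=1$, and $\det(I-B)>0$.

Next, $\sum_yK_{xy}^2<\infty$ for every $x$. By (3), the sum of $(r^\pi)^2$ over all reduced walks $\pi$ in $G$ is finite. Since every $r_{ij}$ is nonzero, $\sum_nB_2^n$ converges. So $B_2$ has spectral radius below one, and $\det(I-B_2)>0$.

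A noncontractible walk is square exactly when its core has the form $qq$. For $q$ and $k$ as in (a), this core contributes $(r^q)^2/(2k)$. The right side of (10) is therefore

$$L+\frac12\sum_{\ell\ge1}\frac{\operatorname{tr}B_2^\ell}{\ell}=L-\frac12\log\det(I-B_2).$$

By (9) and the identity for $\det S$, this equals the left side. ∎

**Theorem 2 (beliefs on an arbitrary graph).** *Under Condition 1,*

$$\Lambda_i^*=\frac{\det S}{\Delta_{ii}}\,\sqrt{1+\varepsilon_i}\;e^{\eta_i},\qquad \eta_i=\sum_{\substack{\omega\in W_i\text{ square,}\\ \text{not halved}}}\frac{R^\omega}{N(\omega)}. \tag{11}$$

*The remainder has the following properties.*

*(a) It is nonnegative, and it does not depend on the signs of the couplings.*

*(b) It is zero if and only if $G$ is a tree, or $G$ has exactly one cycle and $i$ lies on it.*

*(c) If $G$ has a cycle, then*

$$\eta_i\le\frac{\varrho^{2g+2}}{(1-\varrho)^2(1-\varrho^2)}.$$

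*Proof.* Subtract (10) for $S_{-i}$ from (10) for $S$. The square walks that visit $i$ remain. This set is invariant under rotation, and a walk with $N$ visits to $i$ has $N$ rotations that start at $i$. Hence

$$-\log\big(\Lambda_i\sqrt{1+\varepsilon_i}\big)=\sum_{\omega\in W_i\text{ square}}\frac{R^\omega}{N(\omega)}. \tag{12}$$

Subtracting (6) gives (11). Square walks are even, which proves (a).

(b) Fix a lift $o$ of $i$, and write $\gamma o$ for the endpoint of the lift of $\gamma$ from $o$. A walk with $[\omega]=\gamma^2$ is halved exactly when its lift visits $\gamma o$.

If $\gamma$ has an empty tail, then $\gamma o$ lies on the geodesic from $o$ to $\gamma^2o$. Every walk with $[\omega]=\gamma^2$ is then halved.

If $\gamma=hqh^{-1}$ has a nonempty tail, then the reduced walk $hqqh^{-1}$ is not halved. Otherwise it would begin with $hqh^{-1}$, so the first step of $q$ would reverse the last step of $h$.

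Thus $\eta_i=0$ exactly when no element of $\pi_1(G,i)$ has a tail. This holds in the two stated cases, where the group is trivial or consists of the powers of a cycle through $i$.

In every other case there are a cycle $C$ and a nonempty reduced walk $h$ from $i$ to $C$ whose last edge is not in $C$:

- If some cycle $C$ avoids $i$, take a shortest path from $i$ to $C$.
- Otherwise two distinct cycles $C,C'$ pass through $i$. Follow $C'$ from $i$ until it first arrives at a node of $C$ by an edge not in $C$.

Following $h$, then $C$, then $h^{-1}$ gives an element with a tail.

(c) By the proof of (b), only elements $\gamma=hqh^{-1}$ with nonempty tail contribute. Using $N\ge1$ and (3),

$$\eta_i\le\sum_{\gamma}K_{o,\gamma^2o}=\sum_\gamma v_i\,(r^{hq})^2.$$

Let $x$ be the endpoint of the lift of $hq$, and let $|x|$ be its distance from $o$. Then
$$v_i(r^{hq})^2=K_{ox}^2/K_{xx}\le K_{ox}^2 .$$
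The pair $(x,|h|)$ determines $\gamma$. Moreover $1\le|h|\le|x|-g$, because $|q|\ge g$. Therefore

$$\eta_i\le\sum_{|x|>g}(|x|-g)K_{ox}^2=\sum_{n>g}\ \sum_{|x|\ge n}K_{ox}^2 .$$

For $|x|\ge n$ we have $K_{ox}=(\tilde R^nK)_{ox}$. The inner sum is thus at most $\varrho^{2n}/(1-\varrho)^2$, and summing over $n>g$ proves (c). ∎

In a walk-summable model, (8) and (12) give

$$\frac12\log(1+\varepsilon_i)=\sum_{\omega\in W_i\text{ not square}}\frac{R^\omega}{N(\omega)}. \tag{13}$$

If $G$ has exactly one cycle, these are the walks with odd winding number, whose weights change sign in $S^-$. Then (8) yields

$$1+\varepsilon_i=\Lambda_i^-/\Lambda_i. \tag{14}$$

On a single cycle we obtain $\varepsilon_i=\varepsilon$ and $\eta_i=0$, so Theorem 2 reduces to (4).

**Corollary 1 (small correlations).** *Suppose that $G$ has a cycle, and replace $R$ by $sR$. As $s\to0$,*

$$\frac{\Lambda_i^*}{\Lambda_i\sqrt{1+\varepsilon_i}}=1+2s^{2g+2}\sum_{j\sim i}R_{ij}^2\sum_{C}(R^C)^2+O(s^{2g+4}),$$

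*where $C$ runs over the unoriented cycles of length $g$ that contain $j$ and avoid $i$.*

*Proof.* A walk counted in $\eta_i$ has even length and reduces to $hqqh^{-1}$, with $|h|\ge1$ and $|q|\ge g$. Its length is $2g+2$ exactly when it is already reduced, $h$ is one step $i\to j$, and $q$ is a shortest cycle not using the edge $\{ij\}$. Such a cycle avoids $i$, because a shortest cycle has no chord. So $N=1$, and each cycle occurs in two orientations. ∎

Since $g\ge3$, the square-root law holds on every graph up to a relative error $O(s^8)$. The expansion in Theorem 3 of [1] has error $O(s^4)$.

## 6. Behavior of the error at strong coupling

The bounds of this section involve neither the girth nor the distance to the convergence threshold.

**Theorem 3 (attractive models).** *In every attractive model,*

$$\sqrt{1+\varepsilon_i}\ \le\ \frac{\Lambda_i^*}{\Lambda_i}\ \le\ 1+\varepsilon_i .$$

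*Over this class, the exponent $1/2$ cannot be raised and the exponent $1$ cannot be lowered. Moreover, for every set $\mathcal C$ of unoriented cycles through $i$,*

$$v_i\ \le\ v_i\prod_{C\in\mathcal C}\frac{1+r^C}{1-r^C}\ \le\ (S^{-1})_{ii}. \tag{15}$$

*Proof.* Attractive models are walk-summable, and the lower bound follows from Theorem 2(a).

Every nonempty core is a power $p^k$ of a cyclically reduced walk $p$ that is not itself a proper power. We take $p$ up to rotation. Walks with this core are square exactly when $k$ is even.

Put $\rho_p=r^p$. Let $\rho_p'$ be the same product for the model $S_{-i}$, with $\rho'_p=0$ if $p$ visits $i$. Apply Lemma 1(a) to $S$ and to $S_{-i}$, and rotate as in (12). The walks of $W_i$ with core $p^k$ then contribute

$$a_{p,k}=\frac{\rho_p^k-(\rho_p')^k}{k}=\int_{\rho_p'}^{\rho_p}t^{k-1}dt$$

to the sum (8). Since $a_{p,1}\ge0$, we have $0\le\rho_p'\le\rho_p<1$. So $a_{p,k}$ is nonincreasing in $k$. Contractible walks are halved, and hence (11) and (13) give

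$$\eta_i\le\sum_p\sum_{k\text{ even}}a_{p,k}\le\sum_p\sum_{k\text{ odd}}a_{p,k}=\frac12\log(1+\varepsilon_i).$$

This is the upper bound.

The two orientations of a cycle $C$ through $i$ contribute $\log\frac{1+r^C}{1-r^C}$ to the last sum, and all its terms are nonnegative. Together with the lower bound, this proves (15).

A single attractive cycle has $\varepsilon>0$ and attains the lower bound, so the exponent $1/2$ is optimal.

For the other exponent, take a triangle with unit diagonal and all partial correlations equal to $a\in(0,1/2)$. Its true variances before and after one sign change are

$$V_\pm=\frac{1\mp a}{(1\pm a)(1\mp2a)},$$

and its LBP variance is $\sqrt{V_+V_-}$. Attach a leaf $0$ with $s_{00}=1$ and partial correlation $\sqrt w$. Then $\Lambda_0=1-wV_+$ and $\Lambda_0^-=1-wV_-$. Counting contractible walks gives $v_0=1+w\sqrt{V_+V_-}+O(w^2)$. By (14),

$$\lim_{w\to0}\frac{\log(\Lambda_0^*/\Lambda_0)}{\log(1+\varepsilon_0)}=\frac{V_+-\sqrt{V_+V_-}}{V_+-V_-}=\frac1{1+\sqrt{V_-/V_+}}.$$

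This tends to $1$ as $a\to1/2$. ∎

Thus, in attractive models, $\varepsilon_i$ determines the logarithmic error within a factor of two. By (15), the single-cycle correction can be applied to any number of overlapping cycles through $i$ without overshooting the true variance.

We next allow arbitrary signs. For $\sigma\in\{\pm1\}^E$, let $S^\sigma$ have the diagonal of $S$ and the off-diagonal entries $-\sigma_{ij}|s_{ij}|$. All the $S^\sigma$ are positive definite exactly when the model is walk-summable. LBP returns the same $\Lambda_i^*$ and $|r_{ij}|$ for all of them.

Let $\Lambda_i^\sigma$ and $c_{ij}^\sigma$ be the true inverse variances and correlation coefficients of $S^\sigma$. Let $\bar\Lambda_i$ be the true inverse variance for $\bar S$. The symbol $\mathbb E$ denotes the uniform average over $\sigma$.

**Theorem 4 (walk-summable models).** *In every walk-summable model the following hold.*

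*(a) At each node,*
$$\log\Lambda_i^*\ge\mathbb E\log\Lambda_i^\sigma .$$
*Equality holds if and only if $G$ is a tree or $i$ lies on its only cycle.*

*(b) At each edge,*
$$\operatorname{artanh}|r_{ij}|\le\mathbb E\big[\sigma_{ij}\operatorname{artanh}c_{ij}^\sigma\big].$$
*Equality holds if and only if $G$ is a tree or $\{ij\}$ lies on its only cycle.*

*(c) At each node,*
$$\bar\Lambda_i\le\Lambda_i\le(\Lambda_i^*)^2/\bar\Lambda_i .$$
*Conversely, every triple of positive numbers satisfying these two inequalities occurs as $(\bar\Lambda_i,\Lambda_i,\Lambda_i^*)$ in a walk-summable model with at most five nodes.*

*Proof.* (a) Average (7) over $\sigma$. Only the even walks survive, so

$$\log\Lambda_i^*-\mathbb E\log\Lambda_i^\sigma=\sum_{\substack{\omega\in W_i\text{ even,}\\\text{not halved}}}\frac{|R^\omega|}{N(\omega)}\ \ge\ \eta_i\ \ge\ 0.$$

If $G$ has at most one cycle, every even walk is square, and the sum equals $\eta_i$. The equality statement now follows from Theorem 2(b).

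(b) Consider a two-dimensional Gaussian with precision matrix $\begin{pmatrix}a_1&-b\\-b&a_2\end{pmatrix}$. Write its correlation as $\tanh z$ and its variances as $V_1,V_2$. Then

$$\tanh z=\frac b{\sqrt{a_1a_2}},\qquad \cosh^2z=\sqrt{a_1a_2V_1V_2}. \tag{16}$$

Put $\phi(y)=\frac12\operatorname{arsinh}(2|R_{ij}|e^y)$, which is convex and strictly increasing. Applied to $\Lambda_{ij}^*$, (16) gives

$$\operatorname{artanh}|r_{ij}|=\phi\big(-\tfrac12\log(\Lambda_i^*\Lambda_j^*)\big).$$

Now fix all signs except $\sigma_{ij}$, and mark its two values by $\pm$. The true precision matrix of $(x_i,x_j)$ is a Schur complement. Its entries $a_1,a_2$ do not depend on $\sigma_{ij}$, and $b_+-b_-=2|R_{ij}|$. By (16),

$$\sinh(z_+-z_-)=(\tanh z_+-\tanh z_-)\cosh z_+\cosh z_-=2|R_{ij}|\,e^Y,$$

where $Y=-\frac14\log(\Lambda_i^+\Lambda_j^+\Lambda_i^-\Lambda_j^-)$. Jensen's inequality and (a) give

$$\mathbb E\big[\sigma_{ij}\operatorname{artanh}c^\sigma_{ij}\big]=\mathbb E\,\phi(Y)\ge\phi(\mathbb EY)\ge\phi\big(-\tfrac12\log(\Lambda_i^*\Lambda_j^*)\big).$$

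Equality requires equality in (a) at both $i$ and $j$, which leaves only the stated cases. In those cases $Y$ is constant, so equality does hold. Indeed, on a tree the variances do not depend on $\sigma$. With one cycle they depend only on the product of the signs around it, and the two values of $\sigma_{ij}$ give both products.

(c) The coefficients in (7) are nonnegative, so
$$\big|\log(\Lambda_i^*/\Lambda_i)\big|\le\log(\Lambda_i^*/\bar\Lambda_i).$$
This is the pair of inequalities.

For the converse, let $0<a\le b$ and $c\ge\sqrt{ab}$. Take two triangles $\{0,1,2\}$ and $\{0,3,4\}$, with

$$s_{11}=\dots=s_{44}=2,\qquad s_{12}=s_{34}=-1,\qquad s_{00}=a+2x^2+2y^2,$$
$$s_{01}=s_{02}=-x,\qquad s_{03}=-y,\qquad s_{04}=y .$$

If $x$ or $y$ is zero, keep only the component of node $0$. Schur complements give $\bar\Lambda_0=a$ and $\Lambda_0=a+\frac43y^2$. In particular the model is walk-summable. Choose $y$ so that $\Lambda_0=b$.

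At $x=0$, part (a) gives $\Lambda_0^*=\sqrt{ab}$. The inequality just proved, applied with the sign of $s_{02}$ changed, gives
$$(\Lambda_0^*)^2\ge a\big(b+\tfrac43x^2\big).$$
So $\Lambda_0^*\to\infty$ as $x\to\infty$. Finally, $\Lambda_0^*$ is continuous in $x\ge0$, because its walk-sum converges locally uniformly. It therefore takes the value $c$. ∎

On a single cycle, the equalities in (a) and (b) determine both the node beliefs and the edge beliefs of [1].

Part (c) sharpens what follows from the additive walk-sum of [4]. That sum gives
$$(S^{-1})_{ii}\ge2v_i-(\bar S^{-1})_{ii},$$
which is vacuous once $(\bar S^{-1})_{ii}\ge2v_i$. Part (c) gives
$$(S^{-1})_{ii}\ge v_i^2/(\bar S^{-1})_{ii},$$
and no better bound in terms of these two numbers exists.

## 7. Numerical example

Let $G$ be the complete graph on four nodes, with $s_{ii}=1$ and all $R_{ij}=a$. Here $\varrho=2\sqrt2\,|a|$, and the model is walk-summable for $|a|<1/3$. The LBP correlation $r$ is the root of $a=r/(1+2r^2)$ of smaller modulus, and

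$$\Lambda_i^*=\frac{1-r^2}{1+2r^2},\qquad \Lambda_i=\frac{(1-3a)(1+a)}{1-2a}.$$

Ihara's determinant formula gives $\det(I-B)=Z(r)$ and $\det(I-B_2)=Z(r^2)$, where
$$Z(t)=(1-t^2)^2(1-t)(1-2t)(1+t+2t^2)^3 .$$
The model $S_{-i}$ is a triangle, so

$$1+\varepsilon_i=\frac{Z(r^2)}{Z(r)^2}\cdot\frac{(1-2a)(1+a)^2}{(1+2a)(1-a)^2}.$$

The table compares the exact ratio with $\sqrt{1+\varepsilon_i}$ and with the third-order value $1+6a^3$ from [1].

| $a$ | $r$ | $\Lambda_i^*/\Lambda_i$ | $\sqrt{1+\varepsilon_i}$ | $1+6a^3$ |
|---|---|---|---|---|
| $2/9$ | $0.25$ | 1.13636 | 1.13627 | 1.06584 |
| $10/33$ | $0.4$ | 2.11628 | 2.10962 | 1.16696 |
| $-2/9$ | $-0.25$ | 0.92857 | 0.92850 | 0.93416 |
| $-15/43$ | $-0.6$ | 0.47403 | 0.42875 | 0.74531 |

The last model satisfies Condition 1 but is not walk-summable.

## 8. Summary

Under Condition 1, the logarithm of the LBP variance is an exact sum over halved walks. It follows that $\Lambda_i^*\ge\Lambda_i\sqrt{1+\varepsilon_i}$ on every connected graph, with equality precisely on trees and at nodes that lie on the only cycle. For attractive models, $\varepsilon_i$ bounds the error from both sides with optimal exponents. For walk-summable models, the node and edge formulas for a single cycle are equality cases of inequalities over sign changes.

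These results describe the error of LBP. They do not give a faster method of exact inference, since evaluating $\varepsilon_i$ requires two runs of LBP and four determinants.
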